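# ON ALMOST LINEAR TIME METHODS FOR DISCRETE ELLIPTIC SYSTEMS WITH POINTWISE MONOTONE NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems $G(x)+\Phi(x)\ni0$ on a uniform grid with $n$ nodes. The mapping $G$ is strongly monotone and Lipschitz continuous in a discrete Sobolev norm, with condition number $\kappa$. The nonlinearity $\Phi$ acts at each node by an arbitrary maximal monotone operator on $\mathbb R^m$, which need not be smooth, single-valued or a gradient. For fixed $m$, space dimension and Sobolev order, we construct a deterministic method that reduces a known bound on the error of any initial guess by a factor $\varepsilon$. It uses $O(\kappa\log(1/\varepsilon))$ evaluations of $G$ and $\kappa\log(2\kappa)\,n^{1+o(1)}\log(1/\varepsilon)$ exact arithmetic operations and nodal resolvent evaluations. No constant depends on $\Phi$. For convection-diffusion systems whose components share a monotone difference scheme, with one velocity component everywhere at least a fixed fraction of the maximal speed, we obtain almost linear cost uniformly in the Péclet number.

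*Mathematics subject classification:* 65H10, 65N55, 47H05, 65Y20.

*Key words:* Systems of nonlinear equations, Monotone operator, Domain decomposition, Global convergence, Complexity.

## 1. Introduction

Discretizations of semilinear elliptic systems lead to large sparse problems of the form

$$G(x)+\Phi(x)\ni0,\qquad \Phi(x)=\big(\phi_i(x_i)\big)_i,\qquad x_i\in\mathbb R^m. \tag{1.1}$$

Here $i$ runs over nodes of a $d$-dimensional grid with $n=N^d$ points, and $G$ represents an elliptic operator of order $2s$. We assume only that each $\phi_i$ is maximal monotone. For a continuously differentiable $\phi_i:\mathbb R^m\to\mathbb R^m$, this says that the Hermitian part of its Jacobian matrix is positive semidefinite. Neither that part nor the skew-Hermitian part has to be bounded. Examples are:

- the scalar term $e^u$;
- the complex term $(a+\mathrm ib)|u|^2u+\mathrm iVu$, with real $V$ and $|b|\le\sqrt3\,a$;
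- the normal cone of a closed convex set, as in multiphase models and obstacle problems for plates.

Bai and Guo [2] proposed the Newton-HSS methods for complex nonlinear systems with non-Hermitian positive definite Jacobian matrices. Their test problem is a convection-diffusion equation of the form (1.1). The inner solver is the Hermitian and skew-Hermitian splitting (HSS) iteration [1], which converges for every positive definite matrix. The nonlinear theory in [2], however, is local, and each inner step contains two global linear solves. Semilocal and global convergence were studied in [10]. This leaves the question of total work: does monotonicity of the nonlinearity alone allow (1.1) to be solved, from any starting point, at a cost almost proportional to $n$?

Earlier answers need more structure or more work. For a symmetric linear $G$, the HSS estimate applied to the Peaceman-Rachford iteration gives $O(N^s)$ steps per digit, hence about $n^{1+s/d}$ operations even with optimal linear solvers. Multigrid bounds for scalar obstacle problems are polylogarithmic in two dimensions and deteriorate in three [8, 18]. Nonsmooth Newton multigrid treats vector-valued minimization problems and converges globally [9]. Two-level Schwarz methods have been analyzed for scalar semilinear problems and fourth-order variational inequalities [16, 17], with the nonlinear subproblems assumed to be solved. The closest complexity result is that of Chen, Peng and Wang [3], who solve scalar obstacle problems for arbitrary graph Laplacians in nearly linear time. Their method compresses convex functions of one variable. Almost linear solvers are also known for linear directed Laplacians [12] and for hypergraph Laplacians [20]. We know of no such bound for the class (1.1) when $m\ge2$ or $s\ge2$.

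In this paper we answer the question for all fixed $d$, $m$ and $s$. Put

$$\omega(n)=(\log n)^{C\log\log n}=n^{o(1)}.$$

Suppose that $G$ is strongly monotone and Lipschitz continuous in a discrete $H^s$ norm, with condition number $\kappa$, and that a bound on the initial error is known. Theorem 3.2 reduces this bound by a factor $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ evaluations of $G$ and

$$O\big(\kappa\log(2\kappa)\,n\,\omega(n)\log(1/\varepsilon)\big)$$

further operations. Arithmetic is exact, and evaluating a resolvent of one $\phi_i$ counts as one operation. Theorem 4.1 removes $\kappa$ for second-order convection-diffusion systems with a common monotone scheme and a uniformly positive velocity component. Corollary 4.1 treats the centered scheme of [2] at any mesh Reynolds number, with a cost nearly linear in that number.

The method has two ingredients. First, we give overlapping subdomains their own copies of the unknowns and divide $\Phi$ among the copies. The enlarged problem has the same solution, and it has a uniform preconditioner that couples the subdomains through only a few moments each. This construction draws on fictitious spaces [15], on partition-of-unity splittings of monotone operators [5], and on the coarse spaces of nonlinear FETI-DP [11].

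Second, we solve the nonlinear coarse problem with only logarithmically many solves per subdomain, on average. Dong et al. [4] proved a bound of this kind for sums of convex functions. Our version applies to monotone operators, and its cuts come from the Fitzpatrick function [6]. Each subdomain solve is a smaller problem of the original type, so the construction can be repeated.

## 2. The Recursive Splitting Method

Unless stated otherwise, constants depend only on $d$, $m$ and $s$. The constant in $\omega$ may grow from one statement to the next. The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^TPx$. Complex unknowns are treated as pairs of real ones.

A *pointwise operator* is a product $\Phi=(\phi_i)$ of maximal monotone operators on $\mathbb R^m$. An *operation* is an exact real arithmetic operation, a comparison, a square root, or an evaluation of $(I+\lambda\phi_i)^{-1}$ for one $i$ and one $\lambda>0$. We shall form operators

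$$v\mapsto a\,\phi_i(x+Rv)+y,\qquad a\ge0,\quad R>0,$$

where $a=0$ means the constant mapping $y$. They are maximal monotone, the family is closed under further such substitutions, and their resolvents cost $O(1)$ operations.

The sum of a maximal monotone operator and a Lipschitz continuous, strongly monotone mapping has exactly one zero. If $P$ is symmetric positive definite and $\Psi$ is monotone, then solutions of $Pv+\Psi(v)\ni g$ and $Pv'+\Psi(v')\ni g'$ satisfy

$$\|v-v'\|_P^2\le(v-v')^T(g-g'),\qquad \|v-v'\|_P\le\|g-g'\|_{P^{-1}}. \tag{2.1}$$

Let $Q=\{1,\dots,N\}^d$ with $N\ge2s+1$. Let $D^\alpha$ be the unscaled forward difference, taken wherever its stencil lies in $Q$. Let $\Pi_Q$ be the orthogonal projector onto the $\mathbb R^m$-valued polynomials of degree less than $s$. Define

$$|u|_Q^2=\sum_{|\alpha|=s}\|D^\alpha u\|^2,\qquad \|u\|_Q^2=u^TP_Qu=|u|_Q^2+N^{-2s}\|\Pi_Qu\|^2 .$$

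We use the same notation on other cubes, with their own side lengths. The basic task is the *cube problem*

$$P_Qu+\Phi(u)\ni0, \tag{2.2}$$

whose solution is denoted by $u_\star$. A right-hand side can be absorbed into $\Phi$.

A *halving step* takes a cube problem with $\|u_\star\|\le1$ and returns $u$ with $\|u-u_\star\|\le\frac12$. By translation and scaling, $k$ halving steps reduce any known error bound $R$ to $2^{-k}R$.

Let $N$ exceed a sufficiently large constant $N_0$. Put $\ell=\lceil N^{4/5}\rceil$ and $L=4\ell$, so that $\ell\ge s$ and $L\le N^{5/6}$. Fix a nonnegative piecewise polynomial $\chi\in C^s(\mathbb R)$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Set

$$\theta_j(i)=\prod_{\nu=1}^d\chi(i_\nu/\ell-j_\nu),\qquad j\in\mathbb Z^d,$$

and keep the $r$ indices for which $\theta_j$ does not vanish identically on $Q$. For each of them, choose a cube $Q_j\subset Q$ of side $L$ containing $Q\cap(j\ell+(-2\ell,2\ell)^d)$. Every node lies in at most $11^d$ of these cubes, and

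$$r=O(n^{1/5}),\qquad rL^d=O(n),\qquad |D^\alpha\theta_j|\le CL^{-|\alpha|}\quad(|\alpha|\le s). \tag{2.3}$$

Let $U=(u_j)$ be a collection of independent grid functions on the cubes $Q_j$. Define copying and averaging by

$$Eu=(u|_{Q_j})_j,\qquad \Theta U=\sum_j\theta_ju_j .$$

Then $\Theta E=I$. Put

$$\widehat A=\Theta^TP_Q\Theta+(I-E\Theta)^T\operatorname{diag}(P_{Q_j})(I-E\Theta),\qquad \widehat\Phi(U)_{j,i}=\theta_j(i)\,\phi_i(u_j(i)).$$

We have $\widehat AE=\Theta^TP_Q$ and $(\Theta^Tp)_{j,i}=\theta_j(i)p_i$. Since $-P_Qu_\star\in\Phi(u_\star)$, it follows that

$$\widehat AU_\star+\widehat\Phi(U_\star)\ni0\qquad\text{for }U_\star=Eu_\star. \tag{2.4}$$

Thus no constraint is needed to make the copies agree.

Let the $q=O(1)$ columns of $B$ be $L^{-s}$ times an orthonormal basis of the range of $\Pi_{Q_j}$. After translation, $B$ is the same for all $j$, and

$$\|u_j\|_{Q_j}^2=|u_j|_{Q_j}^2+\|B^Tu_j\|^2.$$

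The moments $c_j=B^Tu_j$ determine $\Pi U=(\Pi_{Q_j}u_j)_j$. Define symmetric matrices $K$ and $\widehat P$ by

$$c^TKc=\|\Pi U\|_{\widehat A}^2,\qquad \|U\|_{\widehat P}^2=\sum_j|u_j|_{Q_j}^2+c^TKc .$$

We solve (2.4) by the splitting iteration

$$\widehat PU^++\tau\widehat\Phi(U^+)\ni(\widehat P-\tau\widehat A)U. \tag{2.5}$$

For fixed $U$, this reads $\widehat PU^++\Psi(U^+)\ni0$ with a pointwise operator $\Psi=(\Psi_j)$. For $z\in\mathbb R^q$, define $v_j(z)$ and $J_j(z)$ by

$$P_{Q_j}v_j(z)+\Psi_j(v_j(z))\ni Bz,\qquad J_j(z)=B^Tv_j(z). \tag{2.6}$$

This is a cube problem of side $L$. By (2.1), $J_j$ is firmly nonexpansive:

$$\|J_j(z)-J_j(z')\|^2\le(J_j(z)-J_j(z'))^T(z-z'). \tag{2.7}$$

Since $\|U\|_{\widehat P}^2=\sum_j\|u_j\|_{Q_j}^2+c^T(K-I)c$, the moments $c^\star$ of $U^+$ satisfy

$$u_j^+=v_j\big((c^\star-Kc^\star)_j\big),\qquad c_j^\star=J_j\big((c^\star-Kc^\star)_j\big). \tag{2.8}$$

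The second equation is the coarse problem. We solve it with the following theorem of Vaidya.

**Theorem 2.1.** [19] *Let a convex set $\mathcal C\subset\mathbb R^D$ lie in the ball of radius $Z$ about the origin and contain a ball of radius $\rho\le Z/2$. Suppose that an oracle, queried at $\xi$, either confirms that $\xi\in\mathcal C$ or returns a closed half-space that contains $\mathcal C$ and does not have $\xi$ in its interior. A deterministic algorithm, using only $D$, $Z$, $\rho$ and these answers, finds a point of $\mathcal C$ within $O(D\log(DZ/\rho))$ queries, with $O(D^3)$ operations per query.*

Introduce one extra real variable $t_j$ for each subdomain, and put

$$p(c)=-Kc,\qquad f(c,t)=\sum_j\big(t_j-c_j^Tp_j(c)\big)=\sum_jt_j+c^TKc .$$

The parameters $Z$, $\rho$ and $\eta$ below are chosen in the proof of Lemma 3.3.

**The Coarse Solver.** Run the algorithm of Theorem 2.1 in the variables $\xi=(c,t)$ until it stops or reaches its query bound. Never confirm a query. Answer as follows:

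(a) If $\|\xi\|>Z$, separate $\xi$ from the ball of radius $Z$.

(b) Otherwise, if $f(\xi)>0$, return $\{\xi':\nabla f(\xi)^T(\xi'-\xi)\le0\}$.

(c) Otherwise, choose $j$ with $t_j\le c_j^Tp_j(c)$. Put $z=c_j+p_j(c)$, compute an approximation $a$ to $J_j(z)$, and put $b=z-a$. Store and return the *block cut*

$$g(c',t'):=t_j'-a^Tp_j(c')-b^Tc_j'+a^Tb\ge0.$$

Let $Y$ be the set of points of norm at most $Z/2$ that satisfy all stored block cuts. By a second application of Theorem 2.1, find $(c,t)\in Y$ with $f(c,t)\le(r+1)\eta$, and return $c$.

The index in (c) exists because $f(\xi)\le0$, and it is found without solving any subdomain problem. Hence each query costs at most one subdomain solve.

**The Recursive Splitting Method.** Given a cube problem with $\|u_\star\|\le1$:

(a) If $N\le N_0$, start from $u=0$ and perform $O(1)$ steps of
$$u\leftarrow(I+\tau_0\Phi)^{-1}(u-\tau_0P_Qu),$$
with a small constant $\tau_0>0$.

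(b) Otherwise, start from $U=0$, perform $O(\log N)$ steps of (2.5), and return $\Theta U$. In each step, find the moments by the Coarse Solver and recover $U^+$ from (2.8). Solve every problem (2.6) by $O(\log N)$ recursive halving steps.

## 3. The Global Convergence Theory

The first lemma is a standard discrete Poincaré inequality. It shows that $\|\cdot\|_Q$ is equivalent to a multiple of the usual discrete $H^s$ norm.

**Lemma 3.1.** *On a cube of side $N\ge2s+1$,*

$$\sum_{|\alpha|\le s}N^{2(|\alpha|-s)}\|D^\alpha u\|^2\le C\|u\|_Q^2.$$

*In particular, $C^{-1}N^{-2s}I\preceq P_Q\preceq CI$.*

*Proof.* Choose a polynomial $\pi$ of degree less than $s$ such that $D^\alpha(u-\pi)$ has mean zero for every $|\alpha|<s$. Its coefficients are determined successively, in order of decreasing degree. Repeated use of the first-order Poincaré inequality on boxes gives

$$\|D^\alpha(u-\pi)\|\le CN^{s-|\alpha|}|u|_Q .$$

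From $\pi=\Pi_Qu-\Pi_Q(u-\pi)$ we obtain $\|\pi\|\le CN^s\|u\|_Q$. Finally, $\|D^\alpha\pi\|\le CN^{-|\alpha|}\|\pi\|$, by scaling to the unit cube and equivalence of norms on polynomials. The upper bound on $P_Q$ follows from its definition. □

**Lemma 3.2.** *There are constants $\tau>0$ and $\sigma\in(0,1)$ such that*

$$\sigma\widehat P\preceq\tau\widehat A\preceq\widehat P .$$

*The eigenvalues of $\widehat A$, $\widehat P$ and $K$ lie in $[C^{-1}N^{-2s},C]$.*

*Proof.* By definition,

$$\|U\|_{\widehat A}^2=\|\Theta U\|_Q^2+\sum_j\|u_j-\Theta U\|_{Q_j}^2 .$$

Writing $u_j=(u_j-\Theta U)+\Theta U$ and using the bounded overlap gives

$$\sum_j|u_j|_{Q_j}^2\le C\|U\|_{\widehat A}^2. \tag{3.1}$$

A stencil of order $s$ in $Q$ that meets the support of $\theta_j$ lies in $Q_j$. The discrete Leibniz rule, (2.3) and Lemma 3.1 therefore yield

$$|\theta_ju_j|_Q^2+L^{-2s}\|\theta_ju_j\|^2\le C\|u_j\|_{Q_j}^2 .$$

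By the bounded overlap, $|\Theta U|_Q^2+L^{-2s}\|\Theta U\|^2\le C\sum_j\|u_j\|_{Q_j}^2$. Up to a constant, the left side bounds both $\|\Theta U\|_Q^2$ and $\sum_j\|\Theta U\|_{Q_j}^2$. Hence

$$\|U\|_{\widehat A}^2\le C\sum_j\|u_j\|_{Q_j}^2. \tag{3.2}$$

Applied to $U-\Pi U$, this gives

$$\|U-\Pi U\|_{\widehat A}^2\le C\sum_j|u_j|_{Q_j}^2. \tag{3.3}$$

The triangle inequality and (3.3) show that $\widehat A\preceq C\widehat P$. Conversely, (3.1) and (3.3) give $\|\Pi U\|_{\widehat A}\le C\|U\|_{\widehat A}$. Together with (3.1), this shows that $\widehat P\preceq C\widehat A$.

Lemma 3.1 gives

$$\|U\|\le\|U-E\Theta U\|+C\|\Theta U\|\le CN^s\|U\|_{\widehat A}.$$

The eigenvalue bounds follow from this inequality, from (3.2), and from $\|\Pi U\|=L^s\|c\|$. □

The next lemma does not use the grid structure or the symmetry of $K$.

**Lemma 3.3.** *Let $q$ be fixed, let $W\ge\max\{r,2\}$, and let $J_1,\dots,J_r:\mathbb R^q\to\mathbb R^q$ satisfy (2.7). Suppose that $\|K\|\le W$ and $c^TKc\ge\|c\|^2/W$ for all $c$. Suppose also that the second equation of (2.8) has a solution with $\|c^\star\|\le W$.*

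*Then the Coarse Solver returns $c$ with $\|c-c^\star\|\le1/W$. It makes $O(r\log W)$ evaluations of individual maps $J_j$ in total, at points of norm $W^{O(1)}$ and to accuracy $W^{-O(1)}$. It needs $O(r^4\log^2W)$ further operations.*

*Proof.* Put $Z=8W^3$ and $\eta=1/(4(r+2)W^3)$. The function defining a block cut is affine and can be written as

$$g(c',t')=t_j'-c_j'^Tp_j(c')+(c_j'-a)^T(p_j(c')-b). \tag{3.4}$$

At the query point, $p_j(c)-b=a-c_j$. Thus $g(c,t)\le-\|c_j-a\|^2\le0$, however inaccurate $a$ is. Consequently, no query point is interior to the half-space returned for it.

Put $p^\star=p(c^\star)$, so that $c_j^\star=J_j(c_j^\star+p_j^\star)$. If $a=J_j(z)$ exactly, then (2.7) gives $(c_j^\star-a)^T(p_j^\star-b)\ge0$. All vectors here have norm $W^{O(1)}$, because $J_j$ is nonexpansive. An evaluation accuracy $W^{-O(1)}$ therefore ensures

$$(c_j^\star-a)^T(p_j^\star-b)\ge-\eta .$$

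Set $t_j^\star=c_j^{\star T}p_j^\star+\eta$ and $\xi^\star=(c^\star,t^\star)$. By (3.4),

$$\xi^\star\in Y,\qquad \|\xi^\star\|\le Z/4,\qquad f(\xi^\star)=r\eta. \tag{3.5}$$

Fix in advance a number $\Lambda=W^{O(1)}$, at least $1$, that bounds the gradient norms of all possible block cuts and of $f$ on the ball of radius $Z$. Put

$$\rho=\frac{\eta}{\Lambda(\Lambda\sqrt r+1)} .$$

For $\xi\in Y$, let $\mathcal B(\xi)$ be the open ball of radius $\rho$ about $\xi+(0,\Lambda\rho\mathbf 1)$. The shift increases each $g$ by $\Lambda\rho$, so all points of $\mathcal B(\xi)$ satisfy all block cuts. These points are within distance $\eta/\Lambda$ of $\xi$. They therefore have norm less than $Z$, and their $f$-values differ from $f(\xi)$ by at most $\eta$.

We claim that

$$f\ge-\eta\quad\text{on }Y. \tag{3.6}$$

Let $\xi\in Y$, and suppose that $\mathcal B(\xi)$ lay in all half-spaces returned in (b). It would then lie in every returned half-space and, being open, would contain no query point. All answers would be legitimate for $\mathcal C=\mathcal B(\xi)$, contradicting Theorem 2.1. Hence some $\zeta\in\mathcal B(\xi)$ violates the cut (b) made at some query $\xi'$. Convexity gives $f(\zeta)>f(\xi')>0$, and (3.6) follows.

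By (3.5), the convex set $\{\xi\in Y:f(\xi)\le(r+1)\eta\}$ contains $\mathcal B(\xi^\star)$. Separating from this set costs $O(r^2+r\log W)$ operations and no evaluation of any $J_j$. The second run therefore finds a point $\xi=(c,t)$ in it. Applying (3.6) to the midpoint of $\xi$ and $\xi^\star$ gives

$$-\eta\le\tfrac12\big(f(\xi)+f(\xi^\star)\big)-\tfrac14(c-c^\star)^TK(c-c^\star).$$

Thus $\|c-c^\star\|^2\le4(r+2)W\eta=W^{-2}$. The counts follow from Theorem 2.1 with $D=r(q+1)$. □

**Theorem 3.1.** *For every pointwise operator $\Phi$, the Recursive Splitting Method performs a halving step for (2.2) in $O(n\,\omega(n))$ operations.*

*Proof.* For $N\le N_0$, the iteration in (a) contracts by a constant factor, by Lemma 3.1 and the nonexpansiveness of resolvents. Let $N>N_0$, and assume that the method is correct for smaller cubes.

By (2.1) and Lemma 3.2, the exact step (2.5) contracts by the factor $1-\sigma$ in the $\widehat P$-norm. By (2.4), its fixed point is $Eu_\star$, which has norm $O(1)$. If every step is computed with error at most $\delta$ in this norm, then

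$$\|U^{(k)}-Eu_\star\|_{\widehat P}\le C(1-\sigma)^k+\delta/\sigma .$$

Take $\delta$ to be a sufficiently small multiple of $N^{-s}$. Then $k=O(\log N)$ steps give $\|\Theta U^{(k)}-u_\star\|\le\frac12$. Moreover, the exact result $U^+$ of every step has Euclidean norm $O(N^s)$.

Consider one step. By (2.1) and Lemma 3.1, the maps $v_j$ have Lipschitz constants $N^{O(1)}$. In view of (2.8), it suffices to compute $c^\star$, and then the $r$ recovery solves, to accuracy $N^{-O(1)}$. Lemma 3.3 applies with $W=N^{O(1)}$. The step thus requires $O(r\log N)$ solves of (2.6), each with $\|z\|\le N^{O(1)}$ and to accuracy $N^{-O(1)}$.

Comparing $v_j(z)$ with $u_j^+$ through (2.8) gives the a priori bound $\|v_j(z)\|\le N^{O(1)}$. Starting from zero, each solve therefore needs $O(\log N)$ halving steps of side $L$. None of these bounds involves $\Phi$. This proves correctness.

A product with $\widehat A$ or $\widehat P$ costs $O(n+r^2)$. So does the assembly of $K$: each coarse basis function interacts with $O(1)$ subdomains, apart from the term of bounded rank that comes from $\Pi_Q$. Since $r^4=O(n)$, the cost $T(N)$ of a halving step satisfies

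$$T(N)\le C(\log N)^3\big(r\,T(L)+n\big).$$

By (2.3),

$$\frac{T(N)}{N^d}\le C(\log N)^3\Big(\frac{T(L)}{L^d}+1\Big).$$

As $L\le N^{5/6}$, the recursion has depth $O(\log\log N)$. Hence $T(N)=O(n\,\omega(n))$. □

We now return to (1.1). Let $\Omega$ and $\Gamma$ be disjoint subsets of $Q$. The unknowns live on $\Omega$, and $\Gamma$ carries homogeneous Dirichlet conditions. Define the symmetric positive definite matrix $P$ by

$$\|x\|_P=\min\{\|v\|_Q:\ v=x\text{ on }\Omega,\ v=0\text{ on }\Gamma\}. \tag{3.7}$$

For $\Gamma=Q\setminus\Omega$, this is the discrete $H^s$ norm of the extension by zero. The method never forms $P$.

**Theorem 3.2.** *Let $\Phi$ be any pointwise operator on $\Omega$. Assume that, for known $0<\mu\le\beta$ and all $x,y$:*

$(A_1)$ (THE ELLIPTICITY CONDITION) $\quad(G(x)-G(y))^T(x-y)\ge\mu\|x-y\|_P^2$;

$(A_2)$ (THE CONTINUITY CONDITION) $\quad\|G(x)-G(y)\|_{P^{-1}}\le\beta\|x-y\|_P$.

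*Let $x_\star$ be the solution of (1.1), and put $\kappa=\beta/\mu$. Given any $x^{(0)}$, a bound $R\ge\|x^{(0)}-x_\star\|_P$ and $\varepsilon\in(0,\frac12]$, a deterministic method computes $x$ with $\|x-x_\star\|_P\le\varepsilon R$. It uses $O(\kappa\log(1/\varepsilon))$ evaluations of $G$ and*

$$O\big(\kappa\log(2\kappa)\,n\,\omega(n)\log(1/\varepsilon)\big)$$

*further operations, where $n=|Q|$. The constants depend only on $d$, $m$ and $s$.*

*Proof.* We use the forward-reflected-backward iteration of Malitsky and Tam [13], and adapt its energy argument to inexact steps. Put $\widetilde G=G/(4\beta)$, $\widetilde\Phi=\Phi/(4\beta)$ and $x^{(-1)}=x^{(0)}$. Given $x=x^{(k)}$ and $y=x^{(k-1)}$, the exact step $x^+$ solves

$$P(x^+-x)+2\widetilde G(x)-\widetilde G(y)+\widetilde\Phi(x^+)\ni0. \tag{3.8}$$

Define

$$V(x,y)=\|x-x_\star\|_P^2-2(\widetilde G(x)-\widetilde G(y))^T(x-x_\star)+\tfrac12\|x-y\|_P^2 .$$

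By $(A_2)$,

$$\tfrac34\|x-x_\star\|_P^2+\tfrac14\|x-y\|_P^2\le V(x,y)\le\tfrac54\|x-x_\star\|_P^2+\tfrac34\|x-y\|_P^2. \tag{3.9}$$

Monotonicity of $\widetilde\Phi$ at $x^+$ and $x_\star$ gives

$$\big(P(x^+-x)+2\widetilde G(x)-\widetilde G(y)-\widetilde G(x_\star)\big)^T(x^+-x_\star)\le0 .$$

Twice the left side equals

$$\begin{aligned}&V(x^+,x)-V(x,y)+\tfrac12\|x^+-x\|_P^2+\tfrac12\|x-y\|_P^2\\&\quad+2(\widetilde G(x)-\widetilde G(y))^T(x^+-x)+2(\widetilde G(x^+)-\widetilde G(x_\star))^T(x^+-x_\star).\end{aligned}$$

Conditions $(A_1)$ and $(A_2)$ now give

$$V(x^+,x)+\tfrac14\|x^+-x\|_P^2+\tfrac1{2\kappa}\|x^+-x_\star\|_P^2\le V(x,y).$$

By (3.9), the left side is at least $(1+\frac1{3\kappa})V(x^+,x)$. Hence $V(x^+,x)\le(1-\frac1{4\kappa})V(x,y)$.

If $\|x'-x^+\|_P\le\delta$, then expanding $V$ and using $(A_2)$ and (3.9) gives

$$V(x',x)\le V(x^+,x)+6\delta\,V(x^+,x)^{1/2}+2\delta^2 .$$

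Put $R_k=(1-\frac1{8\kappa})^{k/2}R$, and compute step $k$ with error at most $\delta=R_k/(64\kappa)$. By induction, $V(x^{(k)},x^{(k-1)})\le R_k^2$. Thus $O(\kappa\log(1/\varepsilon))$ steps suffice.

To compute a step, define a pointwise operator $\Psi$ on $Q$. On $\Omega$, put

$$\psi_i(v)=\widetilde\phi_i(x_i+v)+\big(2\widetilde G(x)-\widetilde G(y)\big)_i .$$

On $\Gamma$, let $\psi_i$ be the normal cone operator of $\{0\}$. Elsewhere let $\psi_i=0$. The solution $v$ of $P_Qv+\Psi(v)\ni0$ is the minimizing extension of $v|_\Omega$ in (3.7), so $(P_Qv)|_\Omega=P(v|_\Omega)$. Comparison with (3.8) gives $v|_\Omega=x^+-x$.

By (3.9), $\|v\|_Q\le2R_k$. By Lemma 3.1, $O(\log(\kappa N))$ halving steps therefore achieve the accuracy $\delta$. Theorem 3.1 completes the proof, the factor $\log N$ being absorbed into $\omega(n)$. □

For continuously differentiable $G$, conditions $(A_1)$ and $(A_2)$ hold when the Hermitian part of $G'(x)$ is spectrally equivalent to $P$ and its skew-Hermitian part is bounded relative to $P$, uniformly in $x$. No sign pattern is required. The components may have different diffusion coefficients and may be coupled through their derivatives.

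A valid $R$ is always available. One resolvent evaluation per node yields a pair $p\in\Phi(x^{(0)})$, and one may then take $R=CN^s\|G(x^{(0)})+p\|/\mu$.

## 4. Convection-Dominated Systems

For convection-diffusion problems, $\kappa$ grows with the global Péclet number. We now remove this dependence for a class of monotone schemes. Let $s=1$, extend the unknowns by zero outside $Q$, and consider

$$Mx+\Phi(x)\ni0,\qquad (Mx)_i=\sum_{j\sim i}a_{ij}(x_i-x_j),\quad i\in Q. \tag{4.1}$$

The sum runs over the $2d$ lattice neighbours of $i$, and the weights are scalars. We assume that, for given $b>0$ and $\gamma\in(0,1]$,

$$a_{ij}\ge0,\qquad |a_{ij}-1|\le b,\qquad a_{i,i-e_1}-a_{i,i+e_1}\ge\gamma b. \tag{4.2}$$

Here $b$ measures the mesh Péclet number. Upwind differences satisfy (4.2) whenever the first velocity component is everywhere at least $\gamma$ times the maximal speed. The velocity need not be smooth or divergence-free.

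**Theorem 4.1.** *Assume (4.2), and let $\Phi$ be any pointwise operator. Then (4.1) has a unique solution $x_\star$. Given $x^{(0)}$, a bound $R\ge\max_i\|x^{(0)}_i-x_{\star,i}\|$ and $\varepsilon\in(0,\frac12]$, one can compute $x$ with $\max_i\|x_i-x_{\star,i}\|\le\varepsilon R$ in*

$$O\big(n\,\omega(n)\log(1/\varepsilon)\big)$$

*operations. The constants depend only on $d$, $m$ and $\gamma$.*

*Proof.* We apply Theorem 3.2 inside a Schwarz iteration that moves downstream. The use of barrier functions for such iterations is classical; see [7, 14]. For scalar functions on $\mathbb Z^d$, the symbol $M$ denotes the same difference expression, without extension by zero.

*A comparison principle.* Put $\lambda=\gamma b/(2(1+b))\le\frac12$ and $w_i=(1+\lambda)^{i_1}$. Then

$$(Mw)_i=\frac{\lambda w_i}{1+\lambda}\big(a_{i,i-e_1}-(1+\lambda)a_{i,i+e_1}\big)\ge\tfrac23\lambda^2(1+b)w_i. \tag{4.3}$$

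The nonlinear Jacobi map is therefore a contraction in the norm $\max_i\|x_i\|/w_i$. This gives existence and uniqueness for (4.1), and also for its Dirichlet problems on subsets of $Q$.

If $Mz\ge0$ on such a subset and $z\ge0$ on its outer neighbours, then $z\ge0$ on the subset. Indeed, a negative minimum of $z/w$ would contradict (4.3).

Suppose that $v$ satisfies (4.1) at a node $i$. Monotonicity gives $(v_i-x_{\star,i})^T(M(v-x_\star))_i\le0$. By the Cauchy-Schwarz inequality, the scalar function $y_j=\|v_j-x_{\star,j}\|$ then satisfies

$$(My)_i\le0. \tag{4.4}$$

*The local problems.* Let $\ell=\max\{1,\lfloor c_0/b\rfloor\}$, where $c_0\in(0,1]$ is a small constant. Then

$$\frac{b\ell}{1+b}\le1,\qquad \frac{\gamma c_0}8\le\lambda\ell\le\frac12 .$$

Partition $Q$ into *cells* by a tiling with cubes of side $\ell$. The *patch* $X$ of a cell consists of the nodes of $Q$ at maximum-norm distance less than $\ell$ from that cell. A *local update* solves (4.1) on $X$, with the current iterate as boundary data, and keeps the result on the cell.

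If $\ell=1$, a local update is one resolvent evaluation. If $\ell\ge2$, then $b\ell\le c_0$. Let $M_X$ be the restriction of $M$ to $X$, and let $H_X$ be the Dirichlet Laplacian on $X$. Friedrichs' inequality gives

$$|u^T(M_X-H_X)v|\le Cb\|u\|\,\|v\|_{H_X}\le Cb\ell\|u\|_{H_X}\|v\|_{H_X}.$$

Choose $c_0$ so that $Cc_0\le\frac12$. Place $X$ in the interior of a cube of side $\min\{3\ell,N\}+2$, and let $\Gamma$ be the rest of that cube. Theorem 3.2 then applies with $\kappa=O(1)$. These cubes have $O(n)$ nodes in total.

*The effect of an update.* Fix a node $i_0$ of the cell and put $\psi_i=\ell^2-\|i-i_0\|^2$. On $X$,

$$M\psi\le2d(1+b)+8db\ell\le10d(1+b).$$

Let $\underline w$ be the minimum of $w$ over $X$ and its outer neighbours, and put

$$z=w-\frac{\lambda^2\underline w}{15d}\,\psi .$$

By (4.3), $Mz\ge0$ on $X$. We have $z\ge0$ on all outer neighbours, and $z\ge w$ on those that lie in $Q$. Since $\underline w\ge(1+\lambda)^{-2\ell}w_{i_0}\ge w_{i_0}/3$,

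$$z_{i_0}\le\vartheta w_{i_0},\qquad \vartheta=1-\frac{(\gamma c_0/8)^2}{45d}<1 .$$

Now (4.4) and the comparison principle give the following implication, for any $A,A'\ge0$. If the nodal errors are at most $A+A'w$ on $Q$, then after an exact local update they are at most $A+\vartheta A'w$ on the cell. When $A'=0$, the bound $A$ holds for the local solution on the whole patch.

*The sweep.* Normalize the current error bound to $1$. Let $T=O(N)$ be the least integer with $\vartheta^T(1+\lambda)^N\le\frac14$, and put $\delta=1/(4T)$. At time $k=0,\dots,T-1$, leave a cell unchanged if $\vartheta^{k+1}w\ge1$ throughout it, or if $\vartheta^kw\le\delta$ throughout it. Update all other cells simultaneously, with nodal accuracy $\delta$. We claim that

$$\|x_i^{(k)}-x_{\star,i}\|\le k\delta+\min\{1,\vartheta^kw_i\}.$$

This holds for $k=0$. On an unchanged cell, the induction step follows from the rule that left it unchanged. On an updated cell, apply the implication above with $(A,A')=(k\delta+1,0)$ and with $(A,A')=(k\delta,\vartheta^k)$. At time $T$, the error is therefore at most $\frac12$.

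The function $w$ varies by a bounded factor on each cell. Each cell is thus updated only during an interval of $O(\log N)$ times, which is known in advance. Each local solve starts with nodal error at most $3$ and requires a relative accuracy $N^{-O(1)}$. By Theorem 3.2, a sweep costs $O(n\,\omega(n))$ operations. Repeating it $\lceil\log_2(1/\varepsilon)\rceil$ times proves the theorem. □

The centered scheme of [2] has the constant weights $a_{i,i\mp e_\nu}=1\pm\mathrm{Re}_\nu$. Some of them are negative when $\mathrm{Re}=\max_\nu|\mathrm{Re}_\nu|$ exceeds $1$. Here $M=H+S$, where $H$ is the Dirichlet Laplacian and $S$ is skew-symmetric. Defect correction, which is suggested in [2, Section 6], gives the following bound.

**Corollary 4.1.** *For the centered scheme with constant velocity and any pointwise operator $\Phi$, a known bound on $\|x^{(0)}-x_\star\|_H$ can be reduced by a factor $\varepsilon\in(0,\frac12]$ in*

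$$O\big((1+\mathrm{Re})\log(2+\mathrm{Re})\,n\,\omega(n)\log(1/\varepsilon)\big)$$

*operations.*

*Proof.* For $\mathrm{Re}=0$, use Theorem 3.2. Otherwise put $\alpha=\max\{1,\mathrm{Re}\}$ and iterate

$$(\alpha H+S)x^++\Phi(x^+)\ni(\alpha-1)Hx .$$

Subtracting the inclusion for $x_\star$ and testing with $x^+-x_\star$ gives

$$\|x^+-x_\star\|_H\le(1-1/\alpha)\|x-x_\star\|_H .$$

After permuting and reflecting the axes, $H+S/\alpha$ satisfies (4.2) with $b=\mathrm{Re}/\alpha$ and $\gamma=1$. If the current error bound is $R_k$, use Theorem 4.1, starting from $x$, to compute $x^+$ with $H$-norm error at most $R_k/(2\alpha)$. The two norms involved differ by factors $N^{O(1)}$, so this takes $O(\log(\alpha N))$ sweeps. The new error bound is $(1-\frac1{2\alpha})R_k$, and the result follows. □

## 5. Remarks

### 5.1. The Finite Element Discretizations

The freedom in (3.7) also covers piecewise linear elements. Consider shape-regular, quasi-uniform meshes of size $h$ on a fixed Lipschitz polyhedron $\mathcal O$ inside the unit cube. Choose $N\asymp1/h$ so large that different mesh vertices lie in different cells of the uniform grid, and identify each vertex with its cell. Let $\Omega$ consist of the free vertices and $\Gamma$ of the Dirichlet vertices. Then $n$ is comparable to the number of vertices. For $s=1$, the finite element function $x_h$ with nodal values $x$ satisfies

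$$\|x_h\|_{H^1(\mathcal O)}^2\asymp h^{d-2}\|x\|_P^2,$$

with constants depending on $\mathcal O$ and the mesh regularity. Equivalences of this kind are standard in the fictitious space method [15].

To bound the left side, join adjacent vertices by grid paths of bounded length and bounded overlap, and use Lemma 3.1 for the $L^2$ term. To bound the right side, extend $x_h$ to $H^1(\mathbb R^d)$, take cell averages, and reset the values at the vertex cells to the nodal values. By the Poincaré and inverse inequalities, the square of each change is at most $Ch^{2-d}$ times the gradient energy of the extension within distance $Ch$ of that vertex. These neighbourhoods have bounded overlap.

Consequently, every fixed bounded and $H^1$-coercive bilinear form, symmetric or not, gives $\kappa=O(1)$. Mass lumping makes the nonlinear term pointwise, and Theorem 3.2 applies.

### 5.2. The Scope of the Bounds

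The results are operation counts in exact arithmetic. The recursion and the cutting-plane method carry large constants, and we report no numerical experiments and make no claim about speed at practical grid sizes. The arbitrary nonlinearity may depend only on nodal values; dependence on derivatives must be placed in $G$. Recirculating flows, and flows that differ between components, are covered only when $(A_1)$ and $(A_2)$ hold, and then with the factor $\kappa\log(2\kappa)$.

## 6. Conclusions

For uniformly elliptic grid systems of fixed dimension, order and number of components, monotonicity of a pointwise nonlinearity and access to its nodal resolvents suffice for a globally convergent solver of almost linear cost. The bound needs no potential, no maximum principle and no Lipschitz constant for the nonlinearity. Under (4.2), the cost is also independent of the Péclet number.

We leave open whether $\omega(n)$ can be replaced by a fixed power of $\log n$, and whether Theorem 4.1 extends to recirculating flows when $m\ge2$.
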